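# Fixed CTL Formulas Capture NL Subset Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kripke model that violates a specification in Computation Tree Logic (CTL) can often be repaired by deleting transitions. Fröhlich and Meier showed that listing all such repairs is $\mathsf{DelNP}$-complete when the formula is part of the input. We determine which problems arise when the formula is fixed. Up to reductions that preserve polynomial delay, they are exactly the problems of listing the subsets of a given set that have a fixed $\mathsf{NL}$ property. The same correspondence holds between minimal repairs and maximal subsets. Hence, if $\mathsf P\ne\mathsf{NP}$, some formulas have intermediate complexity, and tractability of a formula is undecidable.

Universal formulas behave better. If the existence of a repair is decidable in polynomial time, then all repairs can be listed in quadratic incremental time. Under the Strong Exponential Time Hypothesis, this exponent is optimal for an explicit formula. For formulas built from literals with $\land$, $\lor$, $\mathsf{AF}$ and $\mathsf{AU}$, we prove a decidable dichotomy between quadratic incremental time and $\mathsf{DelNP}$-completeness.

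## 1 Introduction

Model checking tells us whether a system, given as a Kripke model, meets a temporal specification. If it does not, a natural remedy is to disable some transitions. Every submodel that satisfies the specification is then a candidate repair, and a debugging tool should be able to offer these candidates one after another.

Fröhlich and Meier [9] proved that this task is intractable for every nonempty set of CTL operators, as long as all Boolean connectives are available. Their reductions use formulas that grow with the instance. In verification, however, a specification is usually short, and the system is large. A user therefore wants to know whether the repairs for one particular specification can be listed efficiently.

**Example 1.** Consider a controller that can write a log entry and can halt. For the specification $\mathsf{AF}\,\mathit{log}\lor\mathsf{AF}\,\mathit{halt}$, the first $j$ repairs of a model can be listed in time polynomial in $j$ and the size of the model. For $\mathsf{AF}\,\mathit{log}\land\mathsf{AF}\,\mathit{halt}$, deciding whether there is any repair is $\mathsf{NP}$-complete. Both facts follow from Theorem 22.

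One would like a criterion that sorts every CTL formula into one of these two groups. There is some reason to expect one. CTL is invariant under bisimulation, so it cannot even express that two walks end in the same world. Its satisfiability problem is decidable. Moreover, the related problem of finding a simple path labelled by a word of a fixed regular language has a decidable classification [2]. We show that no such criterion exists for CTL unless $\mathsf P=\mathsf{NP}$.

**Contributions.** Our main result is an exact characterisation (Theorems 6 and 13). Up to reductions that preserve polynomial delay, the submodel enumeration problems of fixed CTL formulas are the problems

> given $x$ and a set $U$, list all $Y\subseteq U$ with $(x,Y)\in Q$,

where $Q$ ranges over $\mathsf{NL}$. Under the same translations, maximal submodels correspond to maximal sets $Y$. This has the following consequences.

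- If $\mathsf P\neq\mathsf{NP}$, the problem of some formula is neither output-polynomial nor $\mathsf{DelNP}$-hard.
- If $\mathsf P\neq\mathsf{NP}$, it is undecidable whether a formula admits polynomial delay.
- Under the Strong Exponential Time Hypothesis (SETH), every rational number greater than $1$ is the optimal exponent of the number of solutions in the running time for some formula.
- Listing the minimal transversals of a hypergraph is equivalent to the problem of a single formula.

We then turn to universal formulas. For these, a polynomial-time test for the existence of a repair gives enumeration in quadratic incremental time (Theorem 19). Under SETH the exponent cannot be lowered in general (Theorem 20). For formulas built from literals with $\land,\lor,\mathsf{AF},\mathsf{AU}$, we obtain a decidable dichotomy (Theorem 22).

**Related works.** Attie and Saklawi [1] proved that the existence of a satisfying submodel is $\mathsf{NP}$-complete when the formula is part of the input. The results of [9] also take the formula as input, as does the classification by operators and connectives proposed there. Such results measure a whole fragment and do not determine the complexity of its individual formulas.

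Our main theorem is modelled on the non-dichotomy theorems of Feder and Vardi [6], which encode machines in weak logics and then apply Ladner's theorem [15]. As they do, we arrange that malformed inputs are easy. For enumeration this takes more than a trivial answer, since all solutions of a malformed input must still be listed. We use easy solutions to pay for an exhaustive search. Capelli and Strozecki [4] used such padding to separate levels of incremental time.

The closest precursor of Theorem 22 is the trichotomy of Bagan, Bonifati and Groz [2] for finite simple paths. Our hardness proof adapts the reduction from disjoint paths used there and by Mendelzon and Wood [17]. Arguments that cut out or repeat a loop are familiar from the study of positional strategies [13].

**Organisation.** Section 2 fixes notation. Section 3 proves the characterisation and its consequences. Section 4 treats universal formulas, and Section 5 lists open questions.

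## 2 Preliminaries

**Computation Tree Logic.** We use the standard syntax and semantics of CTL, in the notation of [9]. A *Kripke model* $\mathcal M=(W,R,\eta,r)$ has a finite set $W$ of worlds, a total transition relation $R$, a labelling $\eta$ and a root $r$.

All submodels are connected submodels in the sense of [9]. They contain $r$, inherit the labelling, have a total transition relation, and contain only worlds that they can reach from $r$. We identify a submodel with its set of edges. Unions of submodels are submodels. For a fixed CTL or CTL\* formula, model checking is in $\mathsf{NL}$ [14].

**Enumeration complexity.** An enumeration problem assigns to each instance $x$ a set $\mathrm{Sol}(x)$ of solutions of polynomial length. These must be printed without repetition by a random access machine.

- $\mathsf{DelP}$ is the class of problems solvable with polynomial delay. For $\mathsf{DelNP}$, polynomial-size queries to an $\mathsf{NP}$ oracle are allowed.
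- A problem is in $\mathsf{IncP}_a$ if some algorithm, for every $j\ge1$, has printed $j$ solutions or has finished within $j^a\operatorname{poly}(|x|)$ steps. We put $\mathsf{IncP}=\bigcup_{a\geq1}\mathsf{IncP}_a$.
- An algorithm has *total exponent* $a$ if it finishes within $(|\mathrm{Sol}(x)|+1)^a\operatorname{poly}(|x|)$ steps. $\mathsf{OutputP}$ is the class of problems that have such an algorithm for some $a$.

We have $\mathsf{DelP}\subseteq\mathsf{IncP}\subseteq\mathsf{OutputP}$. For a problem in $\mathsf{OutputP}$, the existence of a solution is decidable in polynomial time: run the algorithm for the time it is allowed when there is no solution.

Hardness for $\mathsf{DelNP}$ refers to $D$-reductions [5]. These are polynomial-delay algorithms that may request successive solutions of polynomial-size instances from an enumeration oracle, and that are correct for every order of its answers. If the existence of a solution is $\mathsf{NP}$-hard, then enumeration is $\mathsf{DelNP}$-hard [5, Theorem 13].

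We use SETH [11] only through the following consequence: for no $\varepsilon>0$ can satisfiability of a CNF $z$ with $n$ variables be decided in time $2^{(1-\varepsilon)n}\operatorname{poly}(|z|)$.

**Subset problems.** Write $[n]=\{1,\dots,n\}$.

**Definition 2.** A *property* is a set $Q$ of pairs $(x,Y)$ with $x\in\{0,1\}^*$ and $Y\subseteq[|x|]$. An instance of $\mathrm{Sub}(Q)$ is a pair $(x,U)$ with $U\subseteq[|x|]$. Its solutions are the sets $Y\subseteq U$ with $(x,Y)\in Q$. The problem $\mathrm{Max}(Q)$ asks for the inclusion-maximal sets among these solutions.

We compare problems by a restricted form of $D$-reduction.

**Definition 3.** We write $\mathcal E\preceq\mathcal E'$ if there is a $D$-reduction from $\mathcal E$ to $\mathcal E'$ that

1. uses polynomial space,
2. submits at most one instance of $\mathcal E'$, and
3. after each solution it receives, prints at least one solution before making another request.

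We write $\mathcal E\equiv\mathcal E'$ if there are such reductions in both directions.

Such a reduction needs at most $j$ oracle answers for its first $j$ outputs. This gives the following.

**Observation 4.** Let $\mathcal E\preceq\mathcal E'$ and $a\geq1$. Polynomial delay, polynomial delay with polynomial space, membership in $\mathsf{IncP}_a$, and total exponent $a$ each pass from $\mathcal E'$ to $\mathcal E$. This also holds relative to any decision oracle.

We also need the usual backtracking method (cf. [5, Proposition 6]).

**Proposition 5.** Suppose each instance determines a family of subsets of an ordered set of polynomial size. Suppose that, for every partition of an initial segment into sets $I$ and $O$, we can decide in polynomial time whether some member of the family contains $I$ and avoids $O$. Then the family can be listed with polynomial delay and polynomial space.

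**Multi-head automata.** A language is in $\mathsf{NL}$ if and only if a nondeterministic two-way finite automaton with finitely many heads accepts it. The translation from logspace machines is effective [10].

We present $(x,Y)$, with $|x|=n$, on a tape with positions $0,\dots,n+1$. The tape holds the word ${\vdash}x{\dashv}$ over $\Gamma=\{\vdash,0,1,\dashv\}$. Each position also carries a bit, which is $1$ exactly for the positions in $Y$.

A transition $t$ of an automaton with $k\geq1$ heads has a source state and a target state. For each head $i$, it specifies a letter $a_i(t)$ and a bit $b_i(t)$ to be read, and a move $d_i(t)\in\{-1,0,1\}$. The move $d$ takes a head from $p$ to
$$p\oplus d=\min(n+1,\max(0,p+d)).$$
A transition $t'$ *follows* $t$ if its source is the target of $t$.

All heads start at position $0$. We may assume that every run begins with a transition $t_0$ that follows no transition, reads $\vdash$ and bit $0$ with all heads, and moves none of them. A run accepts when it executes a transition from a designated set $T_{\rm acc}$.

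## 3 Complexity of Submodel Enumeration for a Fixed Formula

Every CTL formula $\varphi$ defines its own problem.

| **Problem:** | $\text{E-Submodels}[\varphi]$ |
|---|---|
| **Input:** | Kripke model $\mathcal M$ |
| **Task:** | List the submodels of $\mathcal M$ that satisfy $\varphi$. |

This problem is in $\mathsf{DelNP}$ [9]. The problem $\text{E-MaxSubmodels}[\varphi]$ asks only for the maximal satisfying submodels, that is, for the repairs with an inclusion-minimal set of deletions. The decision problem $\exists\text{Submodel}[\varphi]$ asks whether a satisfying submodel exists.

We begin with the easy half of the characterisation.

**Theorem 6.** For every CTL formula $\varphi$ there is a property $Q\in\mathsf{NL}$ with
$$\text{E-Submodels}[\varphi]\equiv\mathrm{Sub}(Q)\quad\text{and}\quad\text{E-MaxSubmodels}[\varphi]\equiv\mathrm{Max}(Q).$$

*Proof.* Encode a model by a word $x$ that contains its adjacency matrix, so that edges are positions of $x$. Put $(x,Y)\in Q$ if $x$ encodes a model and $Y$ is a submodel satisfying $\varphi$. Totality, reachability and $\varphi$ can all be checked in $\mathsf{NL}$.

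A model with edge set $R$ has the same solutions as $(x,R)$. Conversely, $(x,U)$ has the same solutions as the greatest submodel contained in $U$. We compute this submodel by repeatedly removing dead ends and then removing unreachable worlds. If it does not exist, or if $x$ encodes no model, there is no solution. Both translations preserve inclusion. ∎

For the converse, fix a property $Q\in\mathsf{NL}$ and a $k$-head automaton for it. We construct a formula that simulates the automaton on a model consisting of its tape and its configurations. Optional edges at the tape cells represent $Y$.

The simulation is faithful only if certain walks end in the same tape cell. CTL cannot demand this, and on other models the simulation might pose a problem much harder than $\mathrm{Sub}(Q)$. However, a submodel can show that two cells are *different*, by keeping different edges at them. Our formula also accepts such submodels, which we call alarms. Alarms are easy to list, and a single defect creates enough of them to pay for an exhaustive search through the remaining solutions.

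**The formula.**

**Definition 7.** The *colours* are the propositions in the table below. A world *has colour* $c$ if $c$ is the only colour in its label. Requirements are separated by semicolons. Each asks for at least one successor with the given colour, or with a colour in the given set.

| Kind | Colour | Required successors | Optional successors |
|---|---|---|---|
| control | a transition $t$ | $h_1$; …; $h_k$; each $t'$ that follows $t$ | none |
| link | $h_1,\dots,h_k,\ell_{-1}$ | $\Gamma$ | none |
| link | $\ell_{1}$ | $\Gamma\setminus\{\vdash\}$ | none |
| cell | $\vdash,\dashv$ | $\ell_1$; $\ell_{-1}$ | $m_1,\dots,m_4$ |
| cell | $0,1$ | $\ell_1$; $\ell_{-1}$ | $m_1,\dots,m_4,\mathit{in}$ |
| sink | $m_1,\dots,m_4,\mathit{in}$ | the same colour | none |

A submodel is *well-formed* if its root has colour $t_0$, and every world has a colour, meets all its requirements, and has only successors listed in its row.

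The colours $m_1,\dots,m_4$ are called *marks*. A *mark edge* leads from a cell to a world coloured by a mark, and the cell then *has* that mark. A *bit edge* leads from a cell to a world of colour $\mathit{in}$.

A well-formed submodel is *full* if every cell has all four marks. It is *thin* if every cell has at most one mark. Its *trace* is the set of its cells that have a bit edge.

A *route* is a finite sequence $\alpha=D_1\cdots D_j$ of sets of colours, where we identify a colour with its singleton. Within a given submodel, $w\alpha$ is the set of endpoints of walks $w\to w_1\to\dots\to w_j$ in which each $w_i$ has a colour in $D_i$. For the empty route, $w\epsilon=\{w\}$. Put $s_0=\epsilon$, $s_1=\ell_1\Gamma$ and $s_{-1}=\ell_{-1}\Gamma$.

**Definition 8.** The *equations* are the following triples, for $1\le i\le k$:

- (E1) $(t_0,\ h_1\Gamma,\ h_i\Gamma)$;
- (E2) $(t,\ t'h_i\Gamma,\ h_i\Gamma s_{d_i(t)})$ whenever $t'$ follows $t$;
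- (E3) $(c,\ s_1,\ s_1)$ and $(c,\ s_1s_{-1},\ \epsilon)$ for $c\in\{\vdash,0,1\}$;
- (E4) $(\dashv,\ s_1,\ \epsilon)$ and $(\vdash,\ s_{-1},\ \epsilon)$.

A *defect* of a well-formed submodel is a pair $(v,v')$ of distinct worlds such that $v\in w\alpha$ and $v'\in w\beta$ for some equation $(c,\alpha,\beta)$ and some world $w$ of colour $c$.

In this situation, well-formedness makes $w\alpha$ and $w\beta$ nonempty sets of cells. If there is no defect, they are therefore the same singleton.

In formulas, a colour $c$ abbreviates "the world has colour $c$", and a set of colours abbreviates a disjunction. Put $\langle\epsilon\rangle\psi=\psi$ and $\langle D\alpha\rangle\psi=\mathsf{EX}(D\land\langle\alpha\rangle\psi)$. Let $\mathrm{Req}(c)$ be the set of requirements of $c$, and let $\mathrm{All}(c)$ be the set of all successor colours in its row.

**Definition 9.** Reading the bits $0,1$ as $\bot,\top$, define
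$$
\begin{aligned}
\mathit{wf}&=t_0\land\mathsf{AG}\bigvee_c\Big(c\land\mathsf{AX}\,\mathrm{All}(c)\land\bigwedge_{D\in\mathrm{Req}(c)}\mathsf{EX}\,D\Big),\\
\mathit{full}&=\mathsf{AG}\Big(\Gamma\to\bigwedge_{j=1}^4\mathsf{EX}\,m_j\Big),\\
\mathit{thin}&=\mathsf{AG}\bigwedge_{i<j}\lnot(\mathsf{EX}\,m_i\land\mathsf{EX}\,m_j),\\
\mathit{en}&=\bigvee_t\Big(t\land\bigwedge_{i=1}^k\langle h_i\Gamma\rangle\big(a_i(t)\land(\mathsf{EX}\,\mathit{in}\leftrightarrow b_i(t))\big)\Big),\\
\mathit{acc}&=\mathit{en}\ \mathsf{EU}\ (\mathit{en}\land T_{\rm acc}),\\
\mathit{clash}&=\mathsf{EF}\bigvee_{\text{equations }(c,\alpha,\beta)}\big(c\land\langle\alpha\rangle\mathsf{EX}\,m_1\land\langle\beta\rangle\mathsf{EX}\,m_2\big),\\
\varphi_Q&=\mathit{wf}\land\big((\mathit{full}\land\mathit{acc})\lor(\mathit{thin}\land\mathit{clash})\big).
\end{aligned}
$$
A well-formed submodel is *accepting* if it satisfies $\mathit{full}\land\mathit{acc}$. It is an *alarm* if it satisfies $\mathit{thin}\land\mathit{clash}$.

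Every well-formed submodel contains a cell. Hence no accepting submodel is equal to, or contained in, an alarm. Every alarm has a defect, because a cell of a thin submodel cannot have both $m_1$ and $m_2$.

**Arbitrary inputs.** Fix any Kripke model $\mathcal M$. We use two facts throughout.

First, if a set of edges contains a well-formed submodel, then it contains a greatest one, which can be computed in polynomial time. Discard uncoloured worlds and edges that the table does not permit. Repeatedly discard worlds that miss a requirement. If the root survives and has colour $t_0$, keep the part reachable from it. No part of a well-formed submodel is ever discarded, and the result is total because every colour has a requirement. Treating the marks as required gives the same fact for full submodels.

Second, suppose we *prune* a well-formed submodel, by which we mean that we delete some mark edges or bit edges and then delete the unreachable worlds. Sinks lead only to sinks. So the result is well-formed, with the same non-sink worlds and the same edges between them.

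Let $G$ be the greatest well-formed submodel of $\mathcal M$, and let $K\subseteq G$ be the greatest full one, where they exist. Let $U$ be the trace of $K$. For $Y\subseteq U$, obtain $K_Y$ from $K$ by pruning all bit edges at cells outside $Y$. Then $K_Y$ is the greatest full submodel with trace $Y$, and
$$K_Y\subseteq K_{Y'}\iff Y\subseteq Y'.\tag{1}$$

**Lemma 10.**

1. If $S\subseteq S'$ are well-formed, have the same trace, and $S\models\mathit{acc}$, then $S'\models\mathit{acc}$.
2. Given $Y\subseteq U$, the accepting submodels with trace $Y$ can be listed with polynomial delay and space. There is one if and only if $K_Y$ is accepting.

*Proof.* (1) At each cell of $S$, the formula $\mathsf{EX}\,\mathit{in}$ has the same value in $S$ and $S'$. The formula $\mathit{acc}$ is built from tests of this value at cells and from tests of colours, using $\land,\lor,\mathsf{EX},\mathsf{EU}$. Its witnesses in $S$ therefore remain witnesses in $S'$.

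(2) The last assertion follows from (1). To apply Proposition 5, let $S^*$ be the greatest full submodel of $K_Y$ that avoids $O$. Suppose an accepting $S$ with trace $Y$ contains $I$ and avoids $O$. Then $S\subseteq S^*\subseteq K_Y$, so $S^*$ has trace $Y$, contains $I$, and is accepting by (1). Thus it suffices to test $S^*$. ∎

**Lemma 11.**

1. The alarms can be listed with polynomial delay and space.
2. The same holds for the maximal alarms. Each of them contains all cells and all bit edges of $G$.
3. If $K$ has a defect and has $\kappa$ cells, there are at least $4^{\kappa-2}$ maximal alarms.

*Proof.* (1) Order the edges so that those leaving sinks come last. Let $I,O$ partition an initial segment. For mark edges $e,e'$, let $S_{e,e'}$ be the greatest well-formed submodel that avoids $O$ and all mark edges outside $I\cup\{e,e'\}$. We claim that an alarm containing $I$ and avoiding $O$ exists if and only if some $S_{e,e'}$ is an alarm containing $I$. Proposition 5 then applies.

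One direction is immediate. For the other, let $S$ be such an alarm, and let $e,e'$ be mark edges that witness $\mathit{clash}$ in $S$. Obtain $S'$ from $S$ by pruning all mark edges outside $I\cup\{e,e'\}$. It still satisfies $\mathit{clash}$.

We check that $I\subseteq S'$. If $I$ contains an edge leaving a sink, then every mark edge lies in $I\cup O$, so nothing was pruned. Otherwise no edge of $I$ is lost, since pruning removes only the selected mark edges and edges leaving sinks.

Thus $I\subseteq S'\subseteq S_{e,e'}$. The formula $\mathit{clash}$ is preserved when edges are added, so it holds in $S_{e,e'}$. All mark edges of $S_{e,e'}$ belong to $S$, so $S_{e,e'}$ is thin. This proves the claim.

(2) A *marking* $\mu$ chooses, for every cell that has a mark in $G$, one of its marks. Obtain $G_\mu$ from $G$ by pruning the mark edges that disagree with $\mu$. These submodels are thin and pairwise incomparable, and they contain all cells and bit edges of $G$. Every thin submodel is contained in one of them.

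The maximal alarms are therefore the $G_\mu$ that satisfy $\mathit{clash}$. This means that $\mu(v)=m_1$ and $\mu(v')=m_2$ for some defect $(v,v')$ of $G$. By trying all defects, we can decide in polynomial time whether a partial marking extends to such a marking. Backtracking lists them all.

(3) A defect $(v,v')$ of $K$ is a defect of $G$. Choose $\mu(v)=m_1$ and $\mu(v')=m_2$. Each other cell of $K$ has four independent choices. ∎

**Lemma 12.** Suppose $K$ has no defect. In polynomial time, we can either establish that there is no accepting submodel, or compute a word $x\in\{0,1\}^n$ and a numbering $v_0,\dots,v_{n+1}$ of the cells of $K$ with the following property. Identifying $v_p$ with $p$, we have $U\subseteq[n]$, and for all $Y\subseteq U$,
$$K_Y\text{ is accepting}\iff(x,Y)\in Q.$$

*Proof.* By (E1) there is a cell $v_0$ with $r\,h_i\Gamma=\{v_0\}$ for all $i$. If its colour is not $\vdash$, then $\mathit{en}$ fails at the root of every full submodel, so none is accepting. Assume that its colour is $\vdash$.

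As long as $v_p$ does not have colour $\dashv$, (E3) gives a unique cell $v_{p+1}$ with
$$v_ps_1=\{v_{p+1}\},\qquad v_{p+1}s_{-1}=\{v_p\}.$$
By the row for $\ell_1$, the cell $v_{p+1}$ does not have colour $\vdash$.

These cells are distinct. Otherwise take $v_p=v_q$ with $p<q$ and $q$ least. The colours show that $p>0$, and applying $s_{-1}$ gives $v_{p-1}=v_{q-1}$, a contradiction. So the sequence ends at a cell $v_{n+1}$ of colour $\dashv$. The colours of $v_1,\dots,v_n$ spell a binary word $x$. With (E4) we obtain
$$v_ps_d=\{v_{p\oplus d}\}\qquad(0\le p\le n+1,\ d\in\{-1,0,1\}).\tag{2}$$

Every control world is reached from the root through control worlds only. Suppose that $w$ has colour $t$ and $w\,h_i\Gamma=\{v_{p_i}\}$. By (E2) and (2), every control successor $w'$ of $w$ satisfies
$$w'h_i\Gamma=\{v_{p_i\oplus d_i(t)}\}.$$
By induction, every control world determines one position for each head, and these positions change as the transitions prescribe. Cells are entered only through links, so $K$ has no cells other than the $v_p$. The end cells have no bit edges, so $U\subseteq[n]$.

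The colour sequences of control walks from the root are exactly the sequences $t_0t_1\cdots$ in which each transition follows the previous one. In $K_Y$, the formula $\mathit{en}$ holds at a control world exactly if its transition matches the letters and bits of $(x,Y)$ at its head positions. Hence $K_Y\models\mathit{acc}$ if and only if the automaton accepts $(x,Y)$. ∎

We can now prove the main result.

**Theorem 13.** From a multi-head automaton for a property $Q\in\mathsf{NL}$, one can compute a CTL formula $\varphi_Q$ with
$$\text{E-Submodels}[\varphi_Q]\equiv\mathrm{Sub}(Q)\quad\text{and}\quad\text{E-MaxSubmodels}[\varphi_Q]\equiv\mathrm{Max}(Q).$$
The reductions from $\mathrm{Sub}(Q)$ and $\mathrm{Max}(Q)$ are bijective on solutions.

*Proof. From subsets to submodels.* Let $(x,U)$ be an instance with $|x|=n$. The model $\mathcal M(x,U)$ has

- cells $v_0,\dots,v_{n+1}$, coloured by the letters of ${\vdash}x{\dashv}$,
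- a world $(c,p)$ of colour $c$ for each link colour $c$ and position $p$,
- a world $(t,\bar p)$ of colour $t$ for each transition $t$ and $k$-tuple $\bar p$ of positions, and
- one world with a self-loop for each sink colour.

The root is $(t_0,\bar 0)$. The remaining edges are
$$
\begin{aligned}
&(t,\bar p)\to(h_i,p_i)\to v_{p_i}&&\text{for }1\le i\le k,\\
&(t,\bar p)\to\big(t',(p_i\oplus d_i(t))_{i}\big)&&\text{if }t'\text{ follows }t,\\
&v_p\to(\ell_d,p)\to v_{p\oplus d}&&\text{for }d=\pm1,\\
&v_p\to m_j&&\text{for }1\le j\le4,\\
&v_p\to\mathit{in}&&\text{for }p\in U.
\end{aligned}
$$
Since $k$ is fixed, the model has polynomial size. Its reachable part is well-formed and full, and has no defect. So there are no alarms.

Each requirement and each mark is provided by exactly one successor. A full submodel therefore keeps all edges leaving its worlds, except possibly bit edges. Each cell has at most one bit edge, so the full submodels are exactly the $K_Y$. By Lemma 12 and (1), the map $Y\mapsto K_Y$ is an order isomorphism between the two solution sets. This gives both reductions.

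*From all submodels to subsets.* Given an arbitrary $\mathcal M$, compute $K$. There are three cases.

(a) $K$ does not exist, or Lemma 12 shows that no submodel is accepting. List the alarms.

(b) $K$ has no defect, and Lemma 12 yields $x$. List the alarms, and then submit $(x,U)$ to the oracle. For each answer $Y$, list the accepting submodels with trace $Y$. By Lemmas 10 and 12, each answer produces an output, and every accepting submodel is printed once.

(c) $K$ has a defect. Let $\kappa$ be its number of cells. Loop over all $Y\subseteq U$, and list the accepting submodels with trace $Y$. An iteration may produce no output, so after every sixteenth iteration we also print the next alarm. There are at most $4^\kappa$ iterations, and so by Lemma 11(3) the alarms do not run out. After the loop, print the remaining alarms.

In each case the delay and the space are polynomial.

*From maximal submodels to maximal subsets.* Every solution is contained in $G$. If $G$ does not exist, stop. If $G$ is accepting, print it and stop.

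Otherwise, no maximal alarm is contained in an accepting submodel $S$. Indeed, by Lemma 11(2), such an $S$ would contain all cells and bit edges of $G$. Then $G$ would be full and have the same trace as $S$, so it would be accepting by Lemma 10(1).

Also, no accepting submodel is contained in an alarm. Hence the maximal solutions are the maximal alarms together with the maximal accepting submodels. By Lemma 10 and (1), the latter are the $K_Y$ for which $Y$ is maximal subject to $K_Y$ being accepting.

We use the same three cases, with maximal alarms in place of alarms. In case (b), submit $(x,U)$ to $\mathrm{Max}(Q)$ and print $K_Y$ for every answer $Y$. In case (c), run through all pairs $Y,Y'\subseteq U$, with $Y$ in the outer loop. Print $K_Y$ at the end of its inner loop if it is accepting and no accepting $K_{Y'}$ with $Y'\supsetneq Y$ was found. There are at most $4^\kappa$ pairs, so we can print a maximal alarm after every sixteenth pair. ∎

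Since $\mathsf{AX}$, $\mathsf{AG}$ and $\mathsf{EF}$ are definable from $\mathsf{EX}$, $\mathsf{EU}$ and the Boolean connectives, these two operators suffice for $\varphi_Q$.

The proof of Theorem 6 uses only that model checking is in $\mathsf{NL}$. Hence the submodel enumeration problem of any fixed CTL\* formula or first-order sentence is also equivalent to that of a fixed CTL formula.

**Consequences.** In the next three proofs, $x$ encodes a CNF $z$ and possibly further data. We pad $x$ so that the literals of $z$ can be identified with positions of $x$. An assignment is the set of literals that it makes true.

**Corollary 14.** If $\mathsf P\ne\mathsf{NP}$, there is a CTL formula $\varphi$ such that $\text{E-Submodels}[\varphi]$ and $\text{E-MaxSubmodels}[\varphi]$ are neither in $\mathsf{OutputP}$ nor $\mathsf{DelNP}$-hard.

*Proof.* Let $A$ consist of the pairs $(z,V)$ such that the set $V$ of literals contains a satisfying assignment of $z$. Encode these pairs by words of length $3|z|$. The language $A$ is $\mathsf{NP}$-complete.

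Ladner's construction [15, proof of Theorem 1] gives a set $H\subseteq\mathbb N$, decidable in polynomial time on unary input, such that
$$A_H=\{y\in A:|y|\in H\}$$
satisfies $A_H\notin\mathsf P$ and $A\notin\mathsf P^{A_H}$. Fix a polynomial-time machine for $H$. Put $(x,Y)\in Q$ if $x$ consists of a CNF $z$ and an accepting computation of this machine on $1^{3|z|}$, and $Y$ is a satisfying assignment of $z$. This can be checked in logarithmic space. Distinct assignments are incomparable, so $\mathrm{Sub}(Q)=\mathrm{Max}(Q)$.

The language $A_H$ reduces to the existence problem of $\mathrm{Sub}(Q)$. Thus $\mathrm{Sub}(Q)\notin\mathsf{OutputP}$. On the other hand, backtracking with oracle $A_H$ solves $\mathrm{Sub}(Q)$ with polynomial delay, since fixing a variable just removes a literal from $V$.

Both statements transfer to the two problems of $\varphi_Q$. If either were $\mathsf{DelNP}$-hard, the satisfying assignments of an arbitrary CNF could be listed with polynomial delay using oracle $A_H$. This would give $A\in\mathsf P^{A_H}$. ∎

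**Corollary 15.** Suppose $\mathsf P\neq\mathsf{NP}$, and let $\mathcal C\in\{\mathsf{DelP},\mathsf{IncP},\mathsf{OutputP}\}$. It is undecidable whether a given CTL formula $\varphi$ satisfies $\text{E-Submodels}[\varphi]\in\mathcal C$. The same holds for $\text{E-MaxSubmodels}[\varphi]$.

*Proof.* Given a Turing machine, put $(x,Y)\in Q$ if $x$ consists of a CNF $z$ and a halting computation of the machine on empty input, and $Y$ is a satisfying assignment of $z$. A logspace machine for $Q$, and hence $\varphi_Q$, can be computed from the given machine.

If the machine does not halt, then $Q$ is empty and both problems of $\varphi_Q$ are in $\mathsf{DelP}$. If it halts, its computation is a constant string. Then $\exists\text{Submodel}[\varphi_Q]$ is $\mathsf{NP}$-hard, and neither problem is in $\mathsf{OutputP}$. ∎

The next result adapts the padding argument of [4]. Here the padding has to survive the restriction to an arbitrary set $U$.

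**Corollary 16.** For every rational $\alpha>1$ there is a CTL formula $\varphi$ such that $\text{E-Submodels}[\varphi]$ is in $\mathsf{IncP}_\alpha$ and, under SETH, has no algorithm of total exponent less than $\alpha$.

*Proof.* Write $\alpha=a/b$ with positive integers $a,b$. Let $x$ encode a CNF whose $n$ variables form $a$ nonempty blocks of equal size. Put $(x,Y)\in Q$ if $Y$ is a satisfying assignment, or is any assignment to the variables of exactly $b$ blocks.

Given $U$, let $N_i$ be the number of assignments to block $i$ that lie in $U$. First list the partial assignments, with polynomial delay. Their number is at least the product of the $b$ largest $N_i$, and hence at least $(\prod_iN_i)^{1/\alpha}$. Then test the $\prod_iN_i$ total assignments. This shows $\mathrm{Sub}(Q)\in\mathsf{IncP}_\alpha$.

If $U$ contains all literals, an unsatisfiable CNF has $\binom ab2^{n/\alpha}$ solutions. Run an algorithm of total exponent $\beta<\alpha$ for the time allowed for this many solutions. The CNF is satisfiable exactly if the algorithm prints a total assignment or fails to finish. This takes time $2^{n\beta/\alpha}\operatorname{poly}(|x|)$, contradicting SETH. Now apply Theorem 13. ∎

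**Corollary 17.** There is a CTL formula $\varphi$ such that $\text{E-Submodels}[\varphi]$ is equivalent under $\equiv$ to listing the minimal transversals of a hypergraph.

*Proof.* Being a minimal transversal can be checked in logarithmic space. The minimal transversals of $\mathcal H$ that lie in $U$ are exactly the minimal transversals of $\{E\cap U:E\in\mathcal H\}$. So the associated subset problem is equivalent to transversal enumeration, and Theorem 13 applies. ∎

Transversal enumeration has a quasi-polynomial algorithm [8]. A recent preprint gives a quasi-polynomial lower bound under the Exponential Time Hypothesis [12].

Finally, we show why Theorem 13 is stated for subset problems. The argument is in the style of Bioch and Ibaraki [3].

**Proposition 18.** If $\text{E-Submodels}[\varphi]\in\mathsf{OutputP}$, then $\text{E-Submodels}[\varphi]\in\mathsf{IncP}$.

*Proof.* By Theorem 6 it suffices to consider $\mathrm{Sub}(Q)$. Let $\Lambda$ be the set of solutions printed so far. We can test whether $(x,U')$ has a solution outside $\Lambda$ by running the algorithm for the time allowed for $|\Lambda|$ solutions. If it finishes, inspect its output. Otherwise the answer is yes.

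If the test is negative for $U$, stop. Otherwise go through the elements of $U$, and delete each one whose deletion keeps the test positive. The remaining set contains a new solution. It equals that solution, since any further element would have been deleted. ∎

Unless $\mathsf{TFNP}=\mathsf{FP}$, some enumeration problem with polynomial-time checkable solutions lies in $\mathsf{OutputP}\setminus\mathsf{IncP}$ [4, Proposition 9]. Such a problem is not equivalent to any $\text{E-Submodels}[\varphi]$.

## 4 A silver lining for universal formulas

A formula is *universal* if it is built from literals and constants using $\land,\lor,\mathsf{AX},\mathsf{AF},\mathsf{AG},\mathsf{AU},\mathsf{AR}$. By induction on the formula, its truth at a world is preserved in every submodel that contains this world.

A *lasso* is a submodel in which every world has exactly one successor. Every submodel is the union of the lassos it contains. To cover a given edge, take a simple path from the root to its source, traverse the edge, and continue until a world repeats. In particular, a universal formula has a satisfying submodel if and only if it has a satisfying lasso.

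Let $\Sigma$ be the power set of the set of propositions in $\varphi$. Erasing the path quantifiers of $\varphi$ gives a linear-time formula, which defines an $\omega$-regular language $L(\varphi)\subseteq\Sigma^\omega$. A lasso satisfies $\varphi$ exactly if the label of its infinite path lies in $L(\varphi)$. For fixed $\varphi$, it is decidable in polynomial time whether *some* infinite path from the root has its label in $L(\varphi)$ [14]. Such a path need not be the path of a lasso.

**Fragment AX, AF, AG, AU & AR.**

**Theorem 19.** For every universal formula $\varphi$, the following are equivalent:

1. $\exists\text{Submodel}[\varphi]\in\mathsf P$;
2. $\text{E-Submodels}[\varphi]\in\mathsf{IncP}_2$;
3. $\text{E-Submodels}[\varphi]\in\mathsf{OutputP}$.

*Proof.* Only (1) $\Rightarrow$ (2) needs an argument. Let $w_1\cdots w_i$ be a simple path from the root. At each of $w_1,\dots,w_{i-1}$, delete all outgoing edges except the one on the path. The lassos of the resulting model are exactly the lassos that begin with this path. By (1), we can decide in polynomial time whether one of them satisfies $\varphi$.

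Now search through the simple paths from the root, visiting only those that pass this test. At each one, also test the edges that close it to a lasso. This lists the satisfying lassos with polynomial delay. Print them, and store them in a queue and in a trie.

Next, remove submodels $S$ from the queue one at a time. For each satisfying lasso $\lambda$, test whether $S\cup\lambda$ is new and satisfies $\varphi$. If so, print it and add it to the queue and the trie.

Every solution is a union of lassos. These lassos and all their partial unions satisfy $\varphi$, since they are submodels of the solution. So every solution is found.

If there are at least $j$ satisfying lassos, the first $j$ outputs take time $j\operatorname{poly}(|\mathcal M|)$. Otherwise, before the $j$th output or termination, fewer than $j$ submodels have each been combined with fewer than $j$ lassos. This takes time $j^2\operatorname{poly}(|\mathcal M|)$. ∎

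Thus the exponents above $2$ from Corollary 16 do not occur for universal formulas. Under SETH, the exponent $2$ does occur. For propositions $p_1,p_2,d,e,w,q$, put
$$
\begin{aligned}
\psi_j&=\mathsf{AG}\big(\lnot p_{3-j}\land(\mathsf{AX}\,d\lor\mathsf{AX}\lnot d)\big)\qquad(j=1,2),\\
\varphi^*&=\mathsf{AG}(\lnot w\lor\mathsf{AX}\,\mathsf{AX}\lnot q)\land\Big(\mathsf{AX}\,\psi_1\lor\mathsf{AX}\,\psi_2\lor\mathsf{AX}\big((\psi_1\lor\psi_2)\land\mathsf{AF}\,e\big)\Big).
\end{aligned}
$$

**Theorem 20.** $\text{E-Submodels}[\varphi^*]$ is in $\mathsf{IncP}_2$. Under SETH it has no algorithm of total exponent less than $2$, and in particular it is not in $\mathsf{DelP}$.

*Proof. Upper bound.* A word is in $L(\varphi^*)$ exactly if no position with $w$ is followed two steps later by a position with $q$, and one of $p_1,p_2$ never holds after the first position.

Let $\pi$ be an infinite path from the root with such a label. For every world $v$ on $\pi$, choose a world $\sigma(v)$ that directly follows an occurrence of $v$. Where possible, choose one without $q$. Following $\sigma$ from the root gives a lasso that uses only edges of $\pi$, so it inherits the condition on $p_1,p_2$.

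If $v$ carries $w$, then the occurrence of $\sigma(v)$ after $v$ on $\pi$ is followed by a world without $q$. Hence $\sigma(\sigma(v))$ does not carry $q$. So the lasso satisfies $\varphi^*$. It follows that $\exists\text{Submodel}[\varphi^*]\in\mathsf P$, and Theorem 19 applies.

*Lower bound.* Take a CNF with clauses $C_1,\dots,C_m$ and $2n$ variables, split into two halves. We build one component for each half. A path through a component first records an assignment by occupying worlds, and then evaluates the clauses using the unoccupied ones.

The two components share worlds $z_1,\dots,z_m$. All their other worlds are separate. Each component has the following edges, for $i\in[n]$, $b\in\{0,1\}$ and $l\in[m]$:

- a *chain* $g_{i-1}\to u_{i,b,1}\to c_{i,b,1}\to u_{i,b,2}\to\dots\to u_{i,b,m}\to c_{i,b,m}\to g_i$;
- $g_n\to f_{1,1}$ and $f_{l,i}\to c_{i,b,l}\to o_{i,b,l}$;
- $o_{i,b,l}\to f_{l+1,1}$ if setting the $i$th variable of this half to $b$ satisfies $C_l$, and $o_{i,b,l}\to f_{l,i+1}$ otherwise;
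- $f_{l,n+1}\to z_l\to f_{l+1,1}$, and a self-loop at $f_{m+1,1}$.

A new root has an edge to each of the two worlds $g_0$. The root and the $z_l$ are unlabelled. All other worlds of component $j$ carry $p_j$. The worlds $u_{i,b,l}$ carry $w$, the worlds $o_{i,b,l}$ carry $q$, and $f_{m+1,1}$ carries $e$.

The proposition $d$ holds at all $u_{i,1,l}$ and $c_{i,1,l}$. It also holds at $o_{i,b,l}$ if it fails at the other successor of $c_{i,b,l}$. Thus $d$ distinguishes the successors of every branching world other than the root and the $z_l$.

Consider a solution in which $\psi_j$ holds at the world $g_0$ of component $j$. Every world reachable from there has exactly one successor in the solution, and the resulting path stays in component $j$. By the first conjunct of $\varphi^*$, a path that enters a world $u_{i,b,l}$ must follow its chain to $g_i$. So the path first traverses one chain for each $i$. Let $\alpha(i)$ be the bit of the chain that it does *not* traverse.

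At a world $f_{l,i}$ with $i\le n$ and $l\le m$, the path has three options.

1. It moves to $c_{i,1-\alpha(i),l}$, which it has already visited.
2. It moves to $c_{i,\alpha(i),l}$ and continues along that chain to $g_i$, which it has already visited.
3. It moves through $c_{i,\alpha(i),l}$ to $o_{i,\alpha(i),l}$.

Options 1 and 2 close a cycle and determine the rest of the path, which then never reaches $e$. So each $\alpha$ gives at most $2mn+1$ paths, and exactly one of them reaches $e$. This *complete* path visits $z_l$ if and only if $\alpha$ does not satisfy $C_l$.

A solution that keeps only the root edge into component $j$ must satisfy $\psi_j$ at $g_0$. So there are at most $N=2^{n+1}(2mn+1)$ solutions with one root edge.

A solution with both root edges violates $\mathsf{AX}\,\psi_1$ and $\mathsf{AX}\,\psi_2$, and therefore satisfies the third disjunct. It consists of one complete path in each component. These paths share no $z_l$, since otherwise each could reach the other component. Conversely, two disjoint complete paths form a solution together with the root edges. Hence the solutions with both root edges correspond to the satisfying assignments of the CNF.

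Run an algorithm of total exponent $2-\varepsilon$ for the time allowed for $N$ solutions. The CNF is satisfiable exactly if the algorithm prints a solution with both root edges or fails to finish. This decides satisfiability for $2n$ variables in time $2^{(2-\varepsilon)n}\operatorname{poly}(m,n)$, contradicting SETH. ∎

**Fragment AF & AU.** Now let $\varphi$ be built from literals and constants using only $\land,\lor,\mathsf{AF},\mathsf{AU}$. The language $L=L(\varphi)$ has two standard properties.

- It is *open*: every word in $L$ has a finite prefix all of whose infinite extensions are in $L$. This follows by induction on $\varphi$.
- It is *stutter-invariant*: membership is unchanged when occurrences of letters are each replaced by a finite, positive number of copies [16].

**Definition 21.** A language $L\subseteq\Sigma^\omega$ has the *loop property* if, for all $x,y\in\Sigma^*$, $a\in\Sigma$ and $z\in\Sigma^\omega$,
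$$xayaz\in L\implies xaz\in L\ \text{ or }\ x(ay)^\omega\in L.$$

In words, a loop can always be cut out or repeated forever. The first formula of Example 1 has this property. The second fails it for $x=\epsilon$, $a=\emptyset$, $y=\{\mathit{log}\}$ and $z=\{\mathit{halt}\}^\omega$.

**Theorem 22.** Let $\varphi$ be built from literals and constants using $\land,\lor,\mathsf{AF},\mathsf{AU}$.

1. If $L(\varphi)$ has the loop property, then $\exists\text{Submodel}[\varphi]\in\mathsf P$ and $\text{E-Submodels}[\varphi]\in\mathsf{IncP}_2$.
2. Otherwise, $\exists\text{Submodel}[\varphi]$ is $\mathsf{NP}$-complete and $\text{E-Submodels}[\varphi]$ is $\mathsf{DelNP}$-complete.

It is decidable which case applies.

*Proof.* (1) We first show that
$$x(ay\,ay')^\omega\in L\implies x(ay)^\omega\in L\ \text{ or }\ x(ay')^\omega\in L.\tag{3}$$
Suppose the premise holds and both conclusions fail. By openness, $x(ay\,ay')^i(ay)^\omega\in L$ for some $i$. The loop property lets us delete the block $ay$ or $ay'$ directly after $x$ without leaving $L$. After $2i$ deletions we obtain $x(ay)^\omega\in L$, a contradiction.

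Now suppose that a model has an infinite path from the root with label in $L$. Since $L$ is $\omega$-regular, it has one of the form $uv^\omega$, where $u,v$ are finite sequences of worlds. Choose $|uv|$ minimal. We claim that no world $g$ occurs twice in $uv$.

Suppose first that the earlier of two occurrences lies in $u$. Write the path as $XgYgZ$, displaying these occurrences. By the loop property, one of the paths $XgZ$ and $X(gY)^\omega$ has its label in $L$. The second has a shorter description, because $XgYg$ is a prefix of $uv$. So does the first. Either a piece of $u$ has been removed, or $gZ$ is the infinite repetition of a rotation of $v$ and $|X|<|u|$.

Suppose next that both occurrences lie in $v$, say $v=VgYgV'$. The path is $uV(gY\,gV'V)^\omega$. By (3), one of the paths $uV(gY)^\omega$ and $u(VgV')^\omega$ has its label in $L$. Both have shorter descriptions.

Hence $uv^\omega$ is the path of a lasso. So a satisfying submodel exists exactly if some path from the root has its label in $L$. This is decidable in polynomial time, and Theorem 19 applies.

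(2) Choose $x,a,y,z$ with
$$xayaz\in L,\qquad xaz\notin L,\qquad x(ay)^\omega\notin L.$$
For fixed $x,a,y$, the suitable words $z$ form a nonempty $\omega$-regular set. We may therefore take $z$ ultimately periodic. Stutter invariance implies $y\neq\epsilon$.

Two further words lie outside $L$. If $xa^\omega\in L$, then openness gives $xa^iz\in L$ for some $i\ge1$, and so $xaz\in L$. If $xaya^\omega\in L$, then openness gives $xaya^i(ya)^\omega\in L$ for some $i\geq1$, and so $x(ay)^\omega\in L$. Both conclusions are false.

We reduce from the following $\mathsf{NP}$-complete problem [7]: given a digraph $D$ and distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?

Label all vertices of $D$ with $a$ and give them self-loops. Using new worlds, add a path labelled $x$ that leads into $s_1$, a path labelled $y$ between $t_1$ and $s_2$, and a lasso labelled $z$ that is entered from $t_2$. The root is the first world of the path labelled $x$, or $s_1$ if $x$ is empty.

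Up to stuttering, every lasso of this model has one of five labels.

| Behaviour after reaching $s_1$ | Label |
|---|---|
| never leaves $D$ | $xa^\omega$ |
| first leaves $D$ at $t_2$ | $xaz$ |
| traverses $y$, then meets its first segment in $D$ | $x(ay)^\omega$ |
| traverses $y$, then closes a cycle within its second segment | $xaya^\omega$ |
| traverses $y$, then leaves at $t_2$ without repeating a vertex | $xayaz$ |

Only the last label lies in $L$, and a lasso of that kind exists exactly if the two disjoint paths exist. So $\exists\text{Submodel}[\varphi]$ is $\mathsf{NP}$-hard, and enumeration is $\mathsf{DelNP}$-hard. The matching upper bounds hold for every CTL formula.

*Decidability.* A Büchi automaton for $L$ can be computed from $\varphi$. It yields Büchi's congruence on finite words, which is computable and has finite index. Membership of $uv^\omega$ in $L$ depends only on the classes of $u$ and $v$ [18], where the empty word forms its own class.

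As shown above, it suffices to test the loop property for $z=z_1z_2^\omega$. We can therefore let $x,y,z_1,z_2$ range over a finite set of representatives, with $z_2$ nonempty. ∎

## 5 Conclusion and outlook

We have shown that the submodel enumeration problems of fixed CTL formulas are, up to delay-preserving reductions, exactly the subset problems of $\mathsf{NL}$ properties. The same holds for their maximal solutions. If $\mathsf P\neq\mathsf{NP}$, there is consequently no dichotomy for individual formulas, and every decidable sufficient criterion for tractability misses some tractable formulas. For universal formulas, efficient enumeration depends only on the existence problem, and for the positive $\mathsf{AF}$/$\mathsf{AU}$ fragment the loop property decides the matter.

We do not know whether Theorem 22 extends to all universal formulas. By Theorem 19, this is a question about finding a lasso that satisfies a fixed linear-time formula. We also do not know which formulas with the loop property admit polynomial delay, or whether Theorem 19 can be achieved in polynomial space, since our algorithm stores its output. Finally, our simulation uses $\mathsf{EX}$, and it is open whether Theorem 13 holds without next-step operators.
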